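# HOCUS: Approximating Betweenness Centrality in Fully Dynamic Graphs in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

*hocus-pocus: what a conjurer says while something is made to vanish*

**Abstract.** We present HOCUS, an algorithm that maintains an additive $\varepsilon$-approximation of the betweenness centrality of all nodes and edges of an unweighted $n$-node directed graph under edge insertions and deletions. Its worst-case update time is $O(n^{1.765}/\varepsilon^2)$, and it is correct with high probability against an adaptive adversary. To our knowledge, no earlier dynamic algorithm for betweenness, exact or approximate, had an update bound below the $\Theta(n^2)$ cost of one search of a dense graph. The main component is a data structure that approximately counts and samples the shortest paths between two query nodes in time $O(n^{1.765})$, even when there are exponentially many. On graphs of small effective diameter, the exponent for node betweenness falls to that of dynamic matrix inverse, which is at most $1.407$. Under standard hypotheses, truly subquadratic time is impossible for exact values and for node updates.

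## 1 Introduction

The Betweenness Centrality (BC) of a node is the probability that the node is internal to a random shortest path between a random pair of nodes [16]. It is one of the standard measures of importance in a network.

On an unweighted graph with $n$ nodes and $m$ edges, Brandes' algorithm computes all BC values with $O(nm)$ arithmetic operations [13]. Sampling reduces the cost to $\tilde O(m/\varepsilon^2)$ when an additive error $\varepsilon$ is acceptable [14, 29].

When the graph changes, one would like to pay less than this for each change. Riondato and Upfal [30] pointed out that the exact dynamic algorithms they surveyed are no better than recomputation in the worst case. They argued that an approximation should be easier to maintain, and designed ABRA-d for that purpose, building on [19]. But the same objection applies to the approximation algorithms. A single update can invalidate every stored search, and each search may take $\Theta(m)$ time to repair. It has remained unknown whether approximate BC can be maintained provably faster than it can be recomputed.

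**Contributions.** We show that it can, on all sufficiently dense unweighted graphs.

- We present HOCUS (for "High-Order bits for Counting and Uniform Sampling"). It approximates the BC of all nodes and edges in worst-case time $O(n^{1.765}/\varepsilon^2)$ per edge update (Thm. 2). Nothing is assumed about the diameter or the number of shortest paths, and updates may depend on earlier outputs. Variants give relative error for the most central nodes and handle small integer weights.
- The algorithm rests on a fully dynamic data structure for approximately counting and sampling shortest paths (Thm. 1), to our knowledge the first with subquadratic update and query time. Its key step recovers the leading bits of a sum of long integers, in which almost everything may cancel, from polylogarithmically many table lookups per term.
- If the effective diameter and $1/\varepsilon$ are $n^{o(1)}$, the update time for node BC drops to $n^{1.407+o(1)}$ (Thm. 3). Even at constant diameter, the problem is at least as hard as dynamic reachability in constant-depth layered graphs.
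- Exact BC needs $n^{2-o(1)}$ time per update under the Strong Exponential Time Hypothesis (Thm. 5). Under that hypothesis, approximate BC is therefore strictly easier to maintain than exact BC, as [30] expected.

These results are theoretical. They use fast matrix multiplication and superquadratic memory, and Thm. 2 improves on recomputation only when $m$ exceeds $n^{1.765}$. Thm. 5 gives evidence that fast matrix multiplication is unavoidable.

**Outline.** Sect. 2 reviews earlier work and Sect. 3 fixes notation. The data structure is in Sect. 4, the BC algorithms are in Sect. 5, and the lower bounds are in Sect. 6. Open questions are in Sect. 7. The appendices contain the remaining proofs.

## 2 Related Work

Sampling algorithms for static graphs draw sources [14], shortest paths [29, 8], or pairs of nodes [30]. Much of this literature is about reducing the *number* of samples; see [27] for an account. We reduce the *cost* of a sample, and use the path estimator of Riondato and Kornaropoulos [29] unchanged.

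For exact BC in dynamic graphs there are practical methods such as [24]. Pontecorvi and Ramachandran [28] proved an amortized bound of $O(\nu^{*2}\log^2 n)$, where $\nu^*$ bounds the number of edges on shortest paths through one node. This is at least quadratic in $n$ on connected graphs. The approximation algorithms of [7, 19, 30] store sampled searches and repair them. The survey [18] lists two theoretical results on fully dynamic centrality: the bound of [28], and an $O(n^{1.823})$ bound for approximate closeness [11]. Closeness depends only on distances, while BC depends on numbers of paths.

Subquadratic algorithms for dynamic reachability and distances are algebraic. They count walks modulo a random prime [23], postpone low-rank corrections [15, 31, 12], and work with truncated power series [32]. They can report a shortest path [6, 4] and compute exact single-source distances, the latter in time $O(n^{1.933})$ by van den Brand and Karczmarz [9]; see also [10]. A residue tells whether a count is zero but not how large it is, so these structures do not yield a uniformly random path. As explained in [9, Sect. 3.1], replacing residues with exact counts makes the standard approach quadratic again. Sect. 4.2 overcomes this obstacle.

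We borrow the representation in Lemma 1 from this line of work, and random hitting sets from [33]. The tables in Sect. 4.2 hold Karp–Rabin fingerprints [22] of prefixes of binary numbers. Cutting a breadth-first search at its smallest layers is folklore. We do not use the recent faster data structures for matrix products [3, 34], which may improve our exponents.

## 3 Preliminaries

### 3.1 Graphs and Betweenness Centrality

Let $G=(V,E)$ be a simple unweighted directed graph on $V=\{1,\dots,n\}$, with adjacency matrix $A$. An undirected edge is a pair of arcs. Let $\mathsf d(s,t)$ be the distance from $s$ to $t$, let $\sigma_{st}$ be the number of Shortest Paths (SPs) from $s$ to $t$, and set $\sigma_{ss}=1$. The entry $A^\ell[x,y]$ counts the walks of length $\ell$ from $x$ to $y$, and is at most $n^\ell$.

Let $f_w(s,t)$ be the fraction of the SPs from $s$ to $t$ that have $w$ as an internal node. It is $0$ if $t$ is unreachable from $s$.

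**Definition 1.** The *betweenness centrality* of $w\in V$ is
$$\mathsf b(w)=\frac1{n(n-1)}\sum_{s\ne t}f_w(s,t).$$
The BC of an edge is defined likewise, from the fraction of SPs that contain it.

**Definition 2.** Estimates $\tilde{\mathsf b}(w)$ form an *$(\varepsilon,\delta)$-approximation* if, with probability at least $1-\delta$, we have $|\tilde{\mathsf b}(w)-\mathsf b(w)|\le\varepsilon$ for all $w$.

An *update* inserts or deletes one edge. An *adaptive adversary* chooses each operation after seeing all earlier outputs. It does not see the memory or the running time of the algorithm.

We assume that $n$ is sufficiently large, and that the number of operations, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$. Times refer to a RAM with $O(\log n)$-bit words, so arithmetic on long integers is fully charged. The notation $\tilde O$ hides powers of $\log n$.

### 3.2 Counting Short Walks

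Let $\mu\in[1/2,1)$ be a constant such that an $n\times n^\mu$ matrix can be multiplied by an $n^\mu\times n$ matrix with $O(n^{1+2\mu})$ field operations. The bounds of Le Gall and Urrutia [25] allow $\mu=0.529$, and our numerical exponents use this value. Set
$$k=\lceil n^\mu\rceil,\qquad g=\lceil n^{(1-\mu)/4}\rceil,\qquad h=g^2,\qquad \tau=n^{(3+\mu)/2}.$$
Both $nkh$ and $n^2/h$ are $\Theta(\tau)$, and $\tilde O(\tau)=O(n^{1.765})$. Strassen's algorithm alone allows $\mu=0.839$, which already gives $O(n^{1.92})$.

We keep two versions of the matrix $N=\sum_\ell A^\ell z^\ell$:

- the *modular* version has entries in $\mathbb F_p[z]/(z^{h+1})$, for a prime $p>2n$ of $O(\log n)$ bits;
- the *exact* version has entries in $\mathbb Z[z]/(z^{g+1})$.

In both, an entry takes $\tilde O(h)$ bits. A subscript on a polynomial selects a coefficient.

**Lemma 1** (after [15, 31, 32]). *Each version can be maintained deterministically, in worst-case time $\tilde O(nkh)$ per update, in the form*
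$$N=B+\sum_{j\in J}u_jv_j^{\mathsf T},\qquad |J|\le 2k.$$
*Here $B$ is the value of $N$ at an earlier time, and each term $u_jv_j^{\mathsf T}$ is the change in $N$ caused by one update. In the exact version, all coefficients of $u_j$ and $v_j$ have absolute value at most $n^g$. Any table computable from $B$ in time $\tilde O(n^2h)$ can be kept along with $B$.*

The proof is in Appendix A. For $\ell$ up to the truncation degree, the lemma gives
$$A^\ell[x,y]=B[x,y]_\ell+\sum_{j\in J}\sum_{a=0}^{\ell}u_j[x]_a\,v_j[y]_{\ell-a}.\tag{1}$$
One entry of $N$ can be evaluated in time $\tilde O(kh)$ in either version.

## 4 Counting and Sampling Shortest Paths

Fix a constant $c\ge1$. A *query* is a pair of distinct nodes $(s,t)$. An *ideal oracle* answers it with $\mathsf d(s,t)$ and, if this is finite, with

- a number between $(1-n^{-c})\sigma_{st}$ and $\sigma_{st}$, and
- an SP from $s$ to $t$ that is uniformly distributed, conditionally on everything that happened before.

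**Theorem 1.** *There is a randomized data structure with preprocessing time $O(n^{2.61})$ that handles each update and each query in worst-case time $\tilde O(\tau)=O(n^{1.765})$. For every adaptive adversary issuing at most $n^c$ operations, it can be coupled with an ideal oracle so that all answers coincide with probability at least $1-n^{-c}$.*

To answer a query, we cut the breadth-first layers around $s$ at least once every $g$ steps, using $O(n/g)$ nodes in all. We then carry the path counts from each cut to the next. The cuts are not known in advance, and they may involve about $(n/g)^2$ entries of the exact matrix $N$. Each entry has about $g^2$ bits, so merely reading them would take quadratic time.

We therefore need to spend only polylogarithmic time per entry. Rounding $B$ beforehand does not work. One deletion can destroy all but an exponentially small fraction of the walks counted by $B$, and then the two parts of (1) almost cancel. Instead, we use residues to verify that the high-order bits cancel and to read the first bits that survive.

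### 4.1 Algorithm Description

Let $M$ be the least power of two with $M\ge12n^{2c+1}$. A *float* is a number $m2^e$, stored as a pair of integers with $0\le m\le M$ and $e\ge0$. Rounding a nonnegative integer down to a float loses at most a $2/M$ fraction of it.

Let $C$ be a constant that is sufficiently large in terms of $c$. During preprocessing we draw, independently,

- a uniformly random prime $p\in[n^C,2n^C]$, and
- a set $H$ formed by $\lceil C(n/h)\ln n\rceil$ independent uniform nodes.

Each subroutine below has a list of *test integers*. The list is determined by the input of the call, the update history and $H$, and does not depend on $p$. Its length is polynomial in $n$, with an exponent depending only on $c$, and each test integer has at most $n^2$ bits. We say that $p$ is *safe* for a call if it divides none of the nonzero test integers.

We say that $H$ is *good* for $(G,s)$ if every node reachable from $s$ has an SP from $s$ on which any $h$ consecutive nodes include a node of $H$.

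**Lemma 2.** *With $\tilde O(n^2/h)$ extra time per update, the distances from a query node $s$ to all nodes can be computed in time $\tilde O(nkh+n^2/h)$, provided that $H$ is good for $(G,s)$ and $p$ is safe.*

The proof is in Appendix B. The structure of [9] could be used instead, at the price of raising our exponent to $1.933$. The next lemma, proved in Sect. 4.2, is the core of the construction.

**Lemma 3.** *Let $X,Y\subseteq V$ and $\ell\le g$, and let floats $\varphi(x)\le n^n$ be given for $x\in X$. Put*
$$S(y)=\sum_{x\in X}\varphi(x)A^\ell[x,y].$$
*If $p$ is safe, floats $\tilde S(y)$ with $(1-5/M)S(y)\le\tilde S(y)\le S(y)$ can be computed for all $y\in Y$ in time*
$$\tilde O\big(|X||Y|+(|X|+|Y|)kh\big).$$
*The output is the same for every safe $p$.*

**Choosing the cuts.** Suppose $d=\mathsf d(s,t)$ is finite. Let $L_a=\{w:\mathsf d(s,w)=a\}$ for $0\le a<d$, and let $L_d=\{t\}$. Split the indices $1,\dots,d-1$ into consecutive blocks of $\lfloor g/2\rfloor$ indices, followed by a shorter remainder. In each full block, select the first index whose layer has minimum size. Together with $0$ and $d$, this gives indices $0=a_0<\dots<a_r=d$.

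Put $X_i=L_{a_i}$ and $\ell_i=a_i-a_{i-1}$. Since the layers are disjoint,
$$\ell_i\le g\quad\text{for all }i,\qquad\sum_{i=0}^r|X_i|\le2+\frac n{\lfloor g/2\rfloor}=O(n/g).\tag{2}$$

**Algorithm 1: answering the query $(s,t)$.**

1. Compute the distances from $s$ by Lemma 2. If $t$ is unreachable, report this and stop.
2. Choose the cuts $X_0=\{s\},X_1,\dots,X_r=\{t\}$.
3. Set $\varphi(s)=1$. For $i=1,\dots,r$, apply Lemma 3 to $X_{i-1},X_i,\ell_i$, and set $\varphi(y)=\tilde S(y)$ for $y\in X_i$.
4. Set $x_r=t$. For $i=r,\dots,1$, draw $x_{i-1}$ from $X_{i-1}$, giving node $x$ the weight $\varphi(x)A^{\ell_i}[x,x_i]$.
5. For each $i$, join $x_{i-1}$ to $x_i$ by building a walk backwards from $w_{\ell_i}=x_i$. For $a=\ell_i-1,\dots,1$, draw $w_a$ among the in-neighbors of $w_{a+1}$ in $L_{a_{i-1}+a}$, giving node $w$ the weight $A^a[x_{i-1},w]$.
6. Return $d$, $\varphi(t)$, and the concatenation of the walks.

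All draws use fresh random bits, with probabilities proportional to the weights.

### 4.2 Recovering the High-order Bits

The *table* of a nonnegative integer $b$ lists the residues $\lfloor b/2^i\rfloor\bmod p$ for $i$ from $0$ to the bit length of $b$. It is built in one scan of the bits, starting from the most significant. For any polynomially bounded integer $e$, it yields $\lfloor2^eb\rfloor\bmod p$ in time $O(\log n)$: by a lookup if $e\le0$, and by modular exponentiation otherwise.

We store the table of every coefficient of the exact matrix $B$. These coefficients are nonnegative and have $\tilde O(n^2h)$ bits in total, so Lemma 1 permits this.

**Lemma 4.** *Let $b_1,\dots,b_r$, with $r\le n$, be nonnegative integers whose tables are available. Let $\psi_i=m_i2^{e_i}$ be floats, and let $\Lambda$ be an explicitly given integer, possibly negative. Suppose that all these numbers have absolute value below $2^\rho$, where $\rho\le n$, and that*
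$$Z=\Lambda+\sum_{i=1}^r\psi_ib_i\ge0.$$
*If $p$ is safe, a float $\tilde Z$ with $(1-4/M)Z\le\tilde Z\le Z$ can be computed in time $\tilde O(r+\rho)$. The output is the same for every safe $p$.*

*Proof.* For integers $0\le\nu\le2\rho$, define
$$Q(\nu)=\lfloor2^{-\nu}\Lambda\rfloor+\sum_{i=1}^rm_i\lfloor2^{e_i-\nu}b_i\rfloor.$$
The residue $Q(\nu)\bmod p$ can be computed in time $\tilde O(r+\rho)$. Put $\Delta=2nM$ and $K=M\Delta$. The floors lose at most $1+nM\le\Delta$ in total, so
$$Q(0)=Z,\qquad 2^{-\nu}Z-\Delta\le Q(\nu)\le2^{-\nu}Z.\tag{3}$$

Call $\nu$ *readable* if $Q(\nu)\le K$. Since $Q(\nu)\ge-\Delta$, this is the same as $|Q(\nu)|\le K$. The test integers are the numbers $Q(\nu)-j$ with $0\le\nu\le2\rho$ and $|j|\le K$. For safe $p$ and $|j|\le K$, the congruence $Q(\nu)\equiv j\pmod p$ holds only if $Q(\nu)=j$. The residue therefore tells whether $\nu$ is readable, and if so it gives $Q(\nu)$ exactly. We use the residues in no other way.

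If $0$ is readable, we know $Z$ and round it down. Otherwise, note that $2\rho$ is readable, because $2^{-2\rho}Z\le n+1$. Bisect the interval $[0,2\rho]$, always keeping an unreadable left end and a readable right end. This requires no monotonicity. After $O(\log n)$ steps we have a readable $\nu$ such that $\nu-1$ is unreadable.

By (3), $2^{-\nu}Z\ge Q(\nu-1)/2>K/2$. Applying (3) again,
$$Z\ \ge\ 2^\nu Q(\nu)\ \ge\ Z-2^\nu\Delta\ \ge\ (1-2\Delta/K)Z=(1-2/M)Z.$$
Rounding $2^\nu Q(\nu)$ down to a float gives $\tilde Z$. ∎

Lemma 4 takes care of the first term of (1). The second term will be computed exactly. The remaining difficulty is that the floats $\varphi(x)$ may differ by factors exponential in $n$, which would make exact sums too long.

*Proof of Lemma 3.* First consider a weight function $\psi$ on $X$ whose values are floats below $2^{\tilde O(g)}$. Its *profile* is the list of integers
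$$\alpha_{j,a}=\sum_{x\in X}\psi(x)\,u_j[x]_a\qquad(j\in J,\ 0\le a\le\ell).$$
By (1),
$$\sum_{x\in X}\psi(x)A^\ell[x,y]=\Lambda+\sum_{x\in X}\psi(x)B[x,y]_\ell,\qquad\Lambda=\sum_{j,a}\alpha_{j,a}\,v_j[y]_{\ell-a}.\tag{4}$$
Given the profile, computing $\Lambda$ takes $O(kg)$ multiplications of $\tilde O(g)$-bit integers, which is time $\tilde O(kh)$. Lemma 4 then approximates the left side of (4), and in particular decides whether it is zero. We call this an *evaluation* of $\psi$ at $y$. It costs $\tilde O(|X|+kh)$.

Now discard the nodes with $\varphi(x)=0$, and write $\varphi(x)=m_x2^{e_x}$ with $m_x\ge1$. Let
$$\beta=\lceil\log_2(M^2n^{g+1})\rceil=\tilde O(g),$$
and say that $x$ lies in *band* $\lfloor e_x/\beta\rfloor$. For each nonempty band $i$, put $o_i=\max\{0,i-1\}\beta$ and define two weight functions:

- $\chi_i(x)=1$ if $x$ lies in band $i$ or higher, and $\chi_i(x)=0$ otherwise;
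- $\psi_i(x)=\varphi(x)/2^{o_i}$ if $x$ lies in band $i$ or $i-1$, and $\psi_i(x)=0$ otherwise.

Their values are floats below $M2^{2\beta}$. The profiles of the $\chi_i$ are running sums over the bands in decreasing order. Each node is in the support of at most two of the $\psi_i$. Hence all profiles can be computed in total time $\tilde O(|X|kh)$.

Fix $y\in Y$. By binary search over the nonempty bands, evaluating the $\chi_i$ at $y$, find the highest band $i$ that contains a node $x$ with $A^\ell[x,y]>0$. If there is none, then $S(y)=0$ and we output $0$.

Otherwise $S(y)\ge2^{i\beta}$. The bands above $i$ contribute nothing to $S(y)$, and the bands below $i-1$ contribute at most
$$n\cdot M2^{(i-1)\beta}\cdot n^g\le2^{i\beta}/M\le S(y)/M.$$
Evaluate $\psi_i$ at $y$ and multiply by $2^{o_i}$. The result lies between $(1-1/M)(1-4/M)S(y)$ and $S(y)$, as required.

Each $y$ uses $O(\log n)$ evaluations, which gives the time bound. The test integers are those of the at most $2n^2$ possible evaluations. ∎

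### 4.3 Analysis

*Proof of Theorem 1.*

**Running time.** Preprocessing computes $h$ powers of $A$ modulo $p$ and $g$ powers over the integers. This takes time $\tilde O(n^{2.373}h)=O(n^{2.61})$. Updates and step 1 take time $\tilde O(\tau)$ by Lemmas 1 and 2. By Lemma 3 and (2), step 3 takes time
$$\tilde O\big((n/g)^2+(n/g)kh\big)=\tilde O(\tau).$$

In steps 4 and 5, each node is a candidate in at most one draw. The weights thus require at most $n$ exact entries, at a total cost of $\tilde O(nkh)$. Each weight is an $\tilde O(g)$-bit integer times a power of two. In each draw we keep only the $O(\log n)$ bit positions that start at the leading bit of the largest weight. This implements the draw within total variation distance $1/M$ and never selects a candidate of weight zero. Any operation that exceeds its time bound is aborted.

**The reference execution.** Consider an execution with no time limit that uses the true distances in step 1 and computes every $Q(\nu)$ over the integers. It depends on neither $p$ nor $H$. We first analyze its answers.

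An SP from $s$ to $y\in X_i$ meets $X_{i-1}$ exactly once. Conversely, an SP to a node of $X_{i-1}$ followed by a walk of length $\ell_i$ to $y$ has length $a_i$, so it is an SP. Hence
$$\sigma_{sy}=\sum_{x\in X_{i-1}}\sigma_{sx}A^{\ell_i}[x,y].$$
By induction and Lemma 3, $(1-5/M)^i\sigma_{sy}\le\varphi(y)\le\sigma_{sy}$ for $y\in X_i$. Since $5r/M\le n^{-c}$, the count $\varphi(t)$ is accurate enough.

Suppose for now that the draws are exact. In step 5, an in-neighbor $w$ of $w_{a+1}$ with $A^a[x_{i-1},w]>0$ satisfies
$$\mathsf d(s,w_{a+1})-1\le\mathsf d(s,w)\le a_{i-1}+a,$$
so it lies in $L_{a_{i-1}+a}$. The weights of that draw therefore sum to $A^{a+1}[x_{i-1},w_{a+1}]$. The probabilities telescope, and each walk of length $\ell_i$ from $x_{i-1}$ to $x_i$ has probability $1/A^{\ell_i}[x_{i-1},x_i]$.

The weights in step 4 sum to $S(x_i)$. So an SP that crosses the cuts at $x_0,\dots,x_r$ is returned with probability
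$$\prod_{i=1}^r\frac{\varphi(x_{i-1})}{S(x_i)}=\frac1{\varphi(t)}\prod_{i=1}^r\frac{\varphi(x_i)}{S(x_i)}\ \ge\ \frac{1-5n/M}{\sigma_{st}}.$$
This distribution is within $5n/M$ of uniform in total variation. Rounding the at most $n$ draws adds $n/M$.

Replacing each returned path by an exactly uniform one turns the reference execution into an ideal oracle. Coupling the two one query at a time, all answers agree except with probability $n^c\cdot6n/M\le n^{-c}/2$.

**The actual execution.** Fix the random bits of the adversary and of the draws. This fixes the whole reference execution, including its graphs and queries, independently of $p$ and $H$.

The set $H$ misses $h$ given nodes with probability at most $n^{-C}$. Fix one SP from the source to each reachable node, in each query. A union bound shows that $H$ is good for all queries except with probability $n^{c+2-C}$.

Now fix $H$ as well. The calls in the reference execution have at most $n^{C_0}$ test integers in total, where $C_0$ depends only on $c$. Each nonzero one has at most $n^2$ prime divisors, and $[n^C,2n^C]$ contains at least $n^{C-1}$ primes. So $p$ is safe for all these calls except with probability $n^{C_0+3-C}$.

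For $C$ large, the two failure probabilities sum to at most $n^{-c}/2$. If neither failure occurs, induction over the operations, with Lemmas 2 and 3, shows that the actual execution gives the same answers as the reference execution. The adversary then issues the same operations in both. ∎

## 5 Dynamic Graph BC Approximation

HOCUS takes a parameter $\lambda\in(0,1]$, with $1/\lambda$ polynomial in $n$. After each update it draws
$$q=\left\lceil\frac{3\ln(4n^2/\delta)}{\varepsilon^2\lambda}\right\rceil$$
fresh uniform pairs of distinct nodes and queries the structure of Thm. 1 on each. The estimate $\tilde{\mathsf b}(w)$ is the fraction of the $q$ queries that return a path with $w$ as an internal node. Edges are treated likewise, and only nonzero estimates are listed.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. HOCUS takes worst-case time $O(n^{1.765}/(\varepsilon^2\lambda))$ per update. Against an adaptive adversary, the output after any given update satisfies, with probability at least $1-\delta$,*
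$$|\tilde{\mathsf b}(w)-\mathsf b(w)|\le\varepsilon\max\{\lambda,\mathsf b(w)\}\qquad\text{for every node and edge }w.$$
*In particular, $\lambda=1$ maintains an $(\varepsilon,\delta)$-approximation in time $O(n^{1.765}/\varepsilon^2)$ per update.*

*Proof.* The time is $\tilde O(q\tau)$. Choose $c$ so that $n^c$ exceeds both $2/\delta$ and the total number of updates and queries. By Thm. 1, we may replace the data structure with an ideal oracle at a cost of $\delta/2$ in probability.

Conditionally on the past, $\tilde{\mathsf b}(w)$ is then the mean of $q$ independent Bernoulli variables with expectation $\mathsf b(w)$. By Bernstein's inequality, the bound fails for $w$ with probability at most $2\exp(-q\varepsilon^2\lambda/3)\le\delta/(2n^2)$. There are at most $n^2$ nodes and edges. ∎

For $\lambda=1$, the bound is truly subquadratic whenever $\varepsilon\ge n^{-0.11}$. A smaller $\lambda$ gives relative error $\varepsilon$ for every node with BC at least $\lambda$. Dividing $\delta$ by the number of updates makes the guarantee hold at all times simultaneously.

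Since the adversary may be adaptive, the theorem covers procedures that repeatedly delete the edge of highest estimated BC. Other algorithms that need only independent uniform SPs, such as the group BC algorithm of [26], can use Thm. 1 in the same way.

### 5.1 Special Cases

**Small weights.** Suppose the edge weights lie in $\{1,\dots,W\}$. Replace each node $x$ by a directed path $x_0,\dots,x_{W-1}$, and each arc $(x,y)$ of weight $i$ by the arc $(x_{i-1},y_0)$. The paths from $s$ to $t$ correspond bijectively to the paths from $s_0$ to $t_0$, with the same lengths. Thms. 1 and 2 therefore hold with update and query times multiplied by $W^{1.765}$.

**Small effective diameter.** In many networks almost all finite distances are small. The BC of all nodes can then be maintained at essentially the cost of one entry of a matrix inverse.

Let $T(n)\ge n$ be a nondecreasing worst-case bound on the field operations needed to maintain, deterministically, the inverse of an $n\times n$ matrix. The supported operations are to change one entry, keeping the matrix nonsingular, and to query one entry of the inverse. Van den Brand, Nanongkai and Saranurak [12, Thm. 4.2] show that $T(n)=O(n^{1.407})$ is possible after polynomial preprocessing.

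**Theorem 3.** *Let $D\le n$ be given. Suppose that, at all times, at most an $\varepsilon/3$ fraction of the pairs satisfy $D<\mathsf d(s,t)<\infty$. Then an $(\varepsilon,\delta)$-approximation of the BC of all nodes can be maintained against an adaptive adversary in worst-case time $\tilde O\big((D/\varepsilon)^4\,T(3Dn)\big)$ per update.*

*Proof.* For $U\subseteq V$, let $G_U$ be the acyclic graph on the nodes $(x,i)$ with $x\in V$ and $-D\le i\le D$. It has an arc from $(x,i)$ to $(y,i+1)$ whenever $(x,y)\in E$, except that arcs into $(y,0)$ are omitted for $y\notin U$. For $a\ge1$, $b\ge0$ and $a+b\le D$, the number of paths from $(s,-a)$ to $(t,b)$ is
$$\Gamma_U(a,b)=\sum_{w\in U}A^a[s,w]\,A^b[w,t]\le n^D.$$

This number is an entry of $(I-A_U)^{-1}$, where $A_U$ is the adjacency matrix of $G_U$. The matrix $I-A_U$ is unitriangular, hence nonsingular over every field. We maintain its inverse modulo $D+1$ fixed $O(\log n)$-bit primes larger than $n$, and recover $\Gamma_U$ by Chinese remaindering. An update changes $O(D)$ entries.

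Given a pair $(s,t)$, the values $\Gamma_V(a,0)$ tell whether $d=\mathsf d(s,t)$ is at most $D$. If it is, they also give $d$ and $\sigma_{st}$, and we can compute
$$F(U):=\sum_{w\in U}f_w(s,t)=\frac1{\sigma_{st}}\sum_{a=1}^{d-1}\Gamma_U(a,d-a).$$
Note that $F(V)\le D$.

We recover the individual terms with the residue-class sketch of Ganguly and Majumder [17]. Take the first $P=\lceil3D\log_2n/\varepsilon\rceil$ primes. Besides $G_V$, maintain $G_U$ for every residue class $U\subseteq V$ modulo each of them. There are $\tilde O(P^2)$ classes. Let $\tilde f_w(s,t)$ be the average of $F(U)$ over the $P$ classes that contain $w$. Two distinct nodes are congruent modulo at most $\log_2n$ primes, so
$$f_w(s,t)\le\tilde f_w(s,t)\le f_w(s,t)+\frac{D\log_2n}{P}\le f_w(s,t)+\frac\varepsilon3.$$
If $d>D$, set $\tilde f_w(s,t)=0$.

After each update, output the average of $\tilde f_w$ over $q=O(\varepsilon^{-2}\log(n/\delta))$ fresh pairs. Let $f^D_w$ equal $f_w$ on pairs at distance at most $D$, and $0$ elsewhere. There are three sources of error:

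- The output is within $\varepsilon/3$ of the sample mean of $f^D_w$.
- By Hoeffding's inequality, with probability at least $1-\delta$, every such sample mean is within $\varepsilon/3$ of its expectation.
- By hypothesis, that expectation is within $\varepsilon/3$ of $\mathsf b(w)$.

No randomness is reused, so the adversary may be adaptive.

We maintain $\tilde O(P^2D)$ inverses, and each handles $O(qD)$ operations per update. After summing each $F(U)$ over the sample, all estimates are obtained in time $\tilde O(nP)$. This gives the stated bound. ∎

### 5.2 Improved Estimators

ABRA [30] averages $f_w(s,t)$ over the sampled pairs. This estimator is the conditional expectation of the path estimator, so its variance is never larger. It too can be computed in subquadratic time.

**Theorem 4.** *With worst-case update and query time $\tilde O(n^{(5+\mu)/3})=O(n^{1.844})$, one can return, for a query node $s$, all distances $\mathsf d(s,w)$ and all counts $\sigma_{sw}$ up to a factor $1-n^{-c}$. For at most $n^c$ adaptively chosen operations, all answers are correct with probability at least $1-n^{-c}$.*

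*Proof.* Use $g=\lceil n^{(1-\mu)/3}\rceil$ and $h=g^2$. Lemmas 1–4 remain valid. Choose the cuts as before, with $d$ one more than the largest finite distance from $s$ and with $L_d=\emptyset$. For $a_{i-1}<a\le a_i$, compute the counts on $L_a$ from those on $X_{i-1}$ by Lemma 3.

Each cut is used at most $g$ times. By (2), the total time is $\tilde O(n^2/g+nkh)=\tilde O(n^{(5+\mu)/3})$. Correctness follows as in Sect. 4.3. ∎

For $w\notin\{s,t\}$ with $\mathsf d(s,w)+\mathsf d(w,t)=\mathsf d(s,t)<\infty$, we have $f_w(s,t)=\sigma_{sw}\sigma_{wt}/\sigma_{st}$. For every other $w$, we have $f_w(s,t)=0$. Applying Thm. 4 to $G$ and to its reverse thus gives all the values $f_w(s,t)$ for a query pair, with relative error $O(n^{-c})$.

## 6 Lower Bounds

HOCUS is approximate, changes one edge at a time, and uses fast matrix multiplication. We now give evidence that each of these restrictions is needed. The reductions follow known patterns [1, 2, 5, 20]. A *node update* replaces all the edges incident to one node.

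**Theorem 5.** *Fix $\gamma\in(0,1)$, and consider algorithms that maintain the BC of one specified node of an unweighted graph and are correct with high probability.*

1. *An exact algorithm for directed graphs, with polynomial preprocessing and time $O(n^{2-\gamma})$ per edge update, refutes the randomized Strong Exponential Time Hypothesis.*

*The remaining claims hold for additive error $1/6$ on undirected graphs of constant diameter.*

2. *Polynomial preprocessing and time $O(n^{2-\gamma})$ per node update refute the Online Matrix–Vector (OMv) conjecture.*
3. *Preprocessing time $O(n^{3-\gamma})$ and time $O(n^{2-\gamma})$ per edge update give triangle detection in time $O(n^{3-\gamma})$.*
4. *Time $O(n^\alpha)$ per edge update gives time $O(n^\alpha)$ per update for $s$–$t$ reachability in layered acyclic graphs with a constant number of layers.*

The proof is in Appendix C. All known truly subcubic algorithms for triangle detection use fast matrix multiplication. Claim 3 thus explains why methods that repair stored searches have no subquadratic guarantee.

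## 7 Conclusions

Approximate BC can be maintained in a fully dynamic unweighted graph in truly subquadratic worst-case time, while exact BC cannot unless the Strong Exponential Time Hypothesis fails. The main step extends algebraic dynamic data structures from deciding whether a path count is zero to approximating its value.

We leave three questions open. Can the exponent $1.765$ be lowered to that of dynamic matrix inverse on all graphs? Can arbitrary polynomially bounded weights be handled in subquadratic time? Can the queries that follow one update share their work, so as to reduce the factor $\varepsilon^{-2}$?

## A Counting Short Walks

*Proof of Lemma 1.* In either truncated ring, $N=(I-zA)^{-1}$. An update changes $A$ to $A+\kappa\,\mathbf e_x\mathbf e_y^{\mathsf T}$, where $\kappa=\pm1$ and $\mathbf e_x,\mathbf e_y$ are unit vectors. The new inverse $N'$ satisfies
$$N'-N=N'(\kappa z\,\mathbf e_x\mathbf e_y^{\mathsf T})N=uv^{\mathsf T},\qquad u=\kappa zN'\mathbf e_x,\quad v=N^{\mathsf T}\mathbf e_y.$$
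Up to sign, the coefficients of $u$ and $v$ are walk counts, which gives the bound $n^g$. Multiplying the identity on the right by $\mathbf e_x$ gives
$$N'\mathbf e_x=\frac{N\mathbf e_x}{1-\kappa zN[y,x]}.$$

The denominator has constant term $1$, so it is invertible. In the exact version, the coefficient of $z^\ell$ in its inverse has absolute value at most $(2n)^\ell$, as one sees by expanding the geometric series. All integers involved thus have $\tilde O(g)$ bits. With fast polynomial and integer arithmetic, each ring operation costs $\tilde O(h)$ in either version. One row and one column of $N$ take $O(nk)$ ring operations, so $u$ and $v$ are found in time $\tilde O(nkh)$.

Group the updates into phases of length $k$. During a phase, add the $k$ terms of the previous phase to a copy of $B$, and build the tables for that copy. The sum of these terms is one $n\times k$ by $k\times n$ matrix product. Evaluation and interpolation reduce it to $\tilde O(h)$ products over prime fields with $O(\log n)$-bit elements; the exact version also uses Chinese remaindering over $O(g)$ primes.

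Since $\mu\ge1/2$, this work takes time $\tilde O(n^{1+2\mu}h)$ in total. Spread evenly over the phase, it costs $\tilde O(nkh)$ per update. At the end of the phase, the copy replaces $B$ and the absorbed terms are dropped. At most $2k$ terms are ever present. ∎

## B Computing the Layers

*Proof of Lemma 2.* We use the modular version of $N$. We keep the submatrix $N[H,H]$ explicitly, adding each new rank-one term to it in time $\tilde O(|H|^2h)=\tilde O(n^2/h)$. Along with $B$ we store the prefix sums
$$\hat B[x,w]_i=\sum_{0\le\ell\le i}B[x,w]_\ell,$$
which are $0$ for $i<0$.

Given $s$, compute row $s$ of $N$ and let $H'=H\cup\{s\}$. The test integers include all $A^\ell[x,y]$ with $\ell\le h$. For safe $p$, the lowest nonzero coefficient of $N[x,y]$ therefore gives $\mathsf d(x,y)$ whenever this is at most $h$. Since $H$ is good, every reachable node has an SP from $s$ that splits at nodes of $H'$ into pieces of at most $h$ edges. Dijkstra's algorithm on $H'$ thus finds $d_x=\mathsf d(s,x)$ for all $x\in H'$. Remove the unreachable nodes from $H'$.

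For $w\in V$ and $0\le D<n$, define the further test integers
$$R(w,D)=\sum_{x\in H'}\ \sum_{\ell=0}^{\min\{h,\,D-d_x\}}A^\ell[x,w].$$
A positive term gives a walk from $s$ to $w$ of length at most $D$. Conversely, if $\mathsf d(s,w)\le D$, the last piece of the SP described above gives a positive term. So $R(w,D)>0$ exactly when $\mathsf d(s,w)\le D$. Binary search then finds $\mathsf d(s,w)$ from $O(\log n)$ residues $R(w,D)\bmod p$.

It remains to compute these residues quickly. By (1), modulo $p$,
$$R(w,D)=\sum_{x\in H'}\hat B[x,w]_{\min\{h,\,D-d_x\}}+\sum_{j\in J}\sum_{b=0}^h\eta_j(D,b)\,v_j[w]_b.\tag{5}$$
Here $\eta_j(D,b)$ is the sum of $u_j[x]_a$ over all $x\in H'$ and $a\ge0$ with $a+b\le h$ and $d_x+a+b\le D$.

The numbers $\eta_j(D,b)$ do not depend on $w$, so we tabulate them once. For each $j$ and each triple $(x,a,b)$ with $a+b\le h$, add $u_j[x]_a$ to the cell $(d_x+a+b,\,b)$. Then take prefix sums in the first coordinate. This costs $O(k|H'|h^2+knh)=\tilde O(nkh)$.

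Each evaluation of (5) now takes time $O(|H'|+kh)$. The $n$ binary searches take time $\tilde O(n^2/h+nkh)$ in total. ∎

## C Lower Bounds

*Proof of Theorem 5.*

**Claim 1.** By the sparsification lemma [21], it suffices to decide satisfiability of CNF formulas with $v$ variables and $O(v)$ clauses in time $2^{(1-\zeta)v}$, for some $\zeta>0$ independent of the hidden constant. Fix a small $\theta>0$. Split the variables into three parts, the first two of size $\lfloor\theta v\rfloor$. Let $X$ and $Y$ be the sets of assignments to the first two parts.

The graph has the nodes of $X$ and $Y$, two nodes $\kappa,\kappa'$ for each clause $\kappa$, and three nodes $a,w^*,b$. Its fixed arcs are:

- $x\to\kappa$ if $x\in X$ does not satisfy $\kappa$;
- $\kappa'\to y$ if $y\in Y$ does not satisfy $\kappa$;
- $x\to a\to w^*\to b\to y$ for all $x\in X$ and $y\in Y$.

For each assignment $z$ to the third part, use $O(v)$ updates to make $\kappa\to\kappa'$ present exactly when $z$ does not satisfy $\kappa$. If $(x,y,z)$ falsifies a clause, then $\mathsf d(x,y)=3$ and $f_{w^*}(x,y)=0$. Otherwise $f_{w^*}(x,y)=1$. The other pairs contribute exactly $2|X|+1$ to $n(n-1)\mathsf b(w^*)$. Hence $\mathsf b(w^*)$ reveals whether $z$ extends to a satisfying assignment.

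Since $n=O(2^{\theta v})$, the updates take time $2^{(1-\theta\gamma)v}\,\mathrm{poly}(v)$ in total. For small $\theta$, preprocessing takes less.

**A gadget for the other claims.** Let $F$ be an undirected graph with layers $F_0=\{s\},F_1,\dots,F_L=\{t\}$, where $L\ge2$ is constant and all edges join consecutive layers. Call $F$ *open* if its $s$–$t$ distance is $L$. Otherwise that distance is at least $L+2$, by parity.

Add a new $s$–$t$ path of length $L+1$, and let $w^*$ be one of its internal nodes. Join $s$ to each node of $F_1,\dots,F_{L-1}$ by a new path of length $L+2$. Let $n_0=O(|V(F)|)$ be the number of nodes so far, and attach $10n_0$ leaves to each of $s$ and $t$. The resulting graph has $21n_0$ nodes and diameter at most $2L+4$.

If $F$ is not open, the path through $w^*$ is the only SP between $s$ and $t$, so $\mathsf b(w^*)\ge200/441$. If $F$ is open, no SP between two leaves contains $w^*$, so $\mathsf b(w^*)\le2/21$. The gap exceeds $1/3$. An estimate with error $1/6$ therefore decides whether $F$ is open.

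**Claim 2.** Take $L=3$, and let the edges between $F_1$ and $F_2$ encode an $r\times r$ Boolean matrix $\mathbf M$. Given Boolean vectors $\mathbf u,\mathbf v$, two node updates join $s$ to the support of $\mathbf u$ and $t$ to the support of $\mathbf v$, keeping the gadget edges. Then $F$ is open exactly when $\mathbf u^{\mathsf T}\mathbf M\mathbf v\ne0$. We could thus answer $r$ such queries online in time $O(r^{3-\gamma})$ after polynomial preprocessing. The OMv conjecture rules this out [20].

**Claim 3.** Take $L=5$. Let $F_1,\dots,F_4$ be copies of the node set of the input graph, with consecutive copies joined according to its edges. For each node $x$ in turn, join $s$ only to the first copy of $x$ and $t$ only to the last copy of $x$ within $F$. Then $F$ is open exactly when $x$ lies on a triangle. This takes four edge updates per node.

**Claim 4.** In a layered acyclic graph with first layer $\{s\}$ and last layer $\{t\}$, the node $t$ is reachable from $s$ exactly when the underlying undirected graph is open. Each update to the layered graph is one edge update in the gadget. ∎
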